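\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\n}{{\bf n}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\im}{\mathrm{Im}}

\begin{document}

\title{The Adaptive Total Variation Algorithm for the Balanced Cut Need Not Converge with a Cold-Started Primal-Dual Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a graph with five vertices on which the adaptive total variation algorithm of Bresson, Laurent, Uminsky and von Brecht \cite{BLUV13} does not converge. Their algorithm ends each inner minimization as soon as an energy inequality holds, and they prove that its iterates either converge or accumulate on a continuum. We show that the second case occurs when the inner solver is the Chambolle--Pock method with constant step sizes and zero initial dual variable. For every choice of normalized step sizes in the standard range, there are weights and an open set of initial data for which the iterates oscillate forever along an arc of local minimizers. The energy then approaches its limit at the rate $1/k$, and the first $k$ iterates trace a path whose length has order $\log k$. For this solver, both orders are the worst possible on any connected graph. From the same initial data, the algorithm with exact inner minimization stops after one step.
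\end{abstract}

\section{Introduction}

A number of clustering methods \cite{SB10,HB10,BLUV12,BLUV13,JSH13} partition a graph by solving a sequence of total variation problems. Consider a connected graph with vertices $\{1,\dots,n\}$ and symmetric weights $w_{ij}\ge0$. These methods look for a set $S$ with a small balanced cut
\[
\mathcal{C}(S):=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)},\qquad \mathrm{Cut}(S):=\sum_{i\in S,\,j\notin S}w_{ij}.
\]
They do so by descending the energy
\begin{equation}\label{energy}
E(f):=\frac{\|f\|_{TV}}{B(f)},\qquad \|f\|_{TV}:=\sum_{i<j}w_{ij}|f_i-f_j|,\qquad B(f):=\|f-\med(f)\ones\|_1,
\end{equation}
which has the same minimum as $\mathcal C$. Here $\med$ denotes the median. The energy is invariant under positive scaling and the addition of constants, so one may work on
\[
\Sn:=\{f\in\R^n:\|f\|_2=1,\ \med(f)=0\}.
\]

Given $f=f^k\in\Sn$, the algorithm of \cite{BLUV12} selects a subgradient $v$ of $\|\cdot\|_1$ at $f$ with mean zero and computes
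\begin{equation}\label{rof}
h=\underset{u\in\R^n}{\arg\min}\Big\{\|u\|_{TV}+\frac{E(f)}{2}\|u-(f+v)\|_2^2\Big\}.
\end{equation}
It then centers and normalizes $h$ to obtain $f^{k+1}\in\Sn$. We call this the \emph{exact algorithm}. The \emph{adaptive algorithm} of \cite{BLUV13} instead fixes $\theta\in(0,1)$, applies an iterative solver to \eqref{rof}, and takes for $h$ the first inner iterate $u$ with
\begin{equation}\label{stopA}
E(f)B(u)-\|u\|_{TV}>\theta E(f)\|u-f\|_2^2 .
\end{equation}
A second version uses the condition
\begin{equation}\label{stopB}
E(f)\langle v,u\rangle-\|u\|_{TV}>\theta E(f)\|u-f\|_2^2 ,
\end{equation}
which implies \eqref{stopA} because $\langle v,u\rangle\le B(u)$. These are Algorithms 2 and 3 of \cite{BLUV13}. The global convergence result of that paper (its Corollary 1) is a dichotomy: the sequence $\{f^k\}$ converges, or its accumulation points form a continuum.

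There are good reasons to expect that the second case can be removed. Related algorithms with exact inner steps terminate finitely \cite{JSH13,SY24}. Moreover $E$ is semialgebraic, and for such functions the Kurdyka--\L ojasiewicz inequality usually yields convergence of the whole sequence \cite{ABS13}. This approach has been extended to ratios, with exact \cite{BDL22} and with inexact \cite{YKZH25} inner steps. It needs some control of the error in the inner problem, however, while \eqref{stopA} and \eqref{stopB} only measure descent. The question is whether a standard solver supplies the missing control on its own.

We show that it need not. We use the primal-dual method of Chambolle and Pock \cite{CP11}, the solver cited in the experiments of \cite{BLUV13}, in its basic form with constant step sizes and zero initial dual variable. With this solver the continuum occurs on a graph with five vertices. We also determine the worst-case order of the energy decay and of the path length, and the same example attains both.

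Failures of convergence are known in other settings. Beck and Teboulle \cite{BT09} observed that a fixed number of cold-started inner iterations can prevent an outer loop from converging; see also \cite{CL18}. In our example the number of inner iterations tends to infinity and the energy decreases at every step. The examples of \cite{AMA05,BP22} rely on specially constructed smooth functions, and Tao \cite{Tao26} obtains a circle of accumulation points for a splitting method with a vanishing smoothing parameter. Here the energy is a ratio of piecewise linear functions and all parameters stay constant. To our knowledge, this is the first example that realizes the second case of the dichotomy with a standard solver. Our analysis uses the fact that primal-dual iterations become linear once they identify their active constraints. Liang, Fadili and Peyr\'e \cite{LFP18} establish this in general, and we prove the version that we need directly.

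\section{The Algorithm and the Main Results}

Let $K$ be the gradient matrix of the graph, $(Ku)_{ij}=w_{ij}(u_i-u_j)$ for $i<j$, and let $\clip$ denote the entrywise projection onto $[-1,1]$. With $E=E(f)$ and step sizes $\sigma,\tau>0$, Algorithm 1 of \cite{CP11} applied to \eqref{rof} reads
\begin{equation}\label{cp}
p^{m+1}=\clip(p^m+\sigma K\bar u^m),\qquad
u^{m+1}=\frac{u^m-\tau K^Tp^{m+1}+\tau E\,(f+v)}{1+\tau E},\qquad
\bar u^{m+1}=2u^{m+1}-u^m .
\end{equation}
We start from $u^0=\bar u^0=f$ and $p^0=0$. The inner iterates then depend continuously on the current data and on nothing else, as the analysis in \cite[Section 3]{BLUV13} assumes. As in that analysis, we use exact arithmetic, with no outer tolerance and no cap on the number of inner iterations.

\begin{algorithm}
\caption{The adaptive algorithm of \cite{BLUV13} with the solver \eqref{cp}}
\label{algo}
\begin{algorithmic}
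\STATE Fix $f^0\in\Sn$, $\theta\in(0,1)$ and one of the stopping conditions \eqref{stopA}, \eqref{stopB}.
\FOR{$k=0,1,2,\dots$}
\STATE Set $f=f^k$ and choose $v\in\partial\|f\|_1$ with mean zero.
\STATE Run \eqref{cp} up to the first index $m=M_k\ge1$ for which $u^m$ satisfies the stopping condition.
\STATE Set $h^k=u^{M_k}$ and $f^{k+1}=(h^k-\med(h^k)\ones)/\|h^k-\med(h^k)\ones\|_2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run is \emph{infinite} if every $M_k$ is finite. We write $\alpha_k\asymp\alpha_k'$ if the ratio of the two sequences lies between two positive constants for all large $k$.

\begin{theorem}[Nonconvergence]\label{thm:main}
Let $\sigma_0,\tau_0>0$ satisfy $\sigma_0\tau_0\le1$, and use the step sizes $\sigma=\sigma_0/\|K\|$ and $\tau=\tau_0/\|K\|$. There exist positive weights on the complete graph with five vertices, and a number $\lambda>0$, with the following property. For every $\theta\in(0,1)$ there is a nonempty, relatively open set of initial data $f^0\in\Sn$ for which, under either stopping condition:
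\begin{enumerate}
\item[(i)] The run of Algorithm \ref{algo} is infinite and does not converge. Its accumulation points form a nondegenerate arc of local minimizers of $E$, all with energy $\lambda$.
\item[(ii)] We have
\[
E(f^k)-\lambda\asymp\frac1k,\qquad \sum_{j<k}\|f^{j+1}-f^j\|_2\asymp\log k,\qquad M_k\asymp\log k .
\]
\item[(iii)] The exact algorithm started at $f^0$ reaches a local minimizer with energy $\lambda$ in one step and stays there. The first inner loop of Algorithm \ref{algo}, if left to run, satisfies $0\le E(u^m)-\lambda\le C(1+\lambda)^{-m}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching Upper Bounds]\label{thm:upper}
On any connected graph and for any $\sigma,\tau>0$, every infinite run of Algorithm \ref{algo} satisfies
\[
E(f^k)-\lim_{j\to\infty}E(f^j)=O(1/k)\qquad\text{and}\qquad\sum_{j<k}\|f^{j+1}-f^j\|_2=O(\log k).
\]
The constants may depend on the run.
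\end{theorem}

These theorems limit the results of \cite{BLUV13} in three directions.
\begin{enumerate}
\item \underline{Convergence}: The continuum cannot be removed from the dichotomy. No choice of $\theta$, $\sigma_0$ and $\tau_0$ in the ranges above excludes it on all graphs.
\item \underline{Speed}: In the example, the adaptive algorithm spends on the order of $\epsilon^{-1}\log(1/\epsilon)$ inner iterations to come within $\epsilon$ of its limiting energy. One uninterrupted inner loop needs only $O(\log(1/\epsilon))$. Adaptive stopping can therefore increase the work exponentially.
\item \underline{Stability}: Lemma 2 of \cite{BLUV13} gives Lyapunov stability at strict local minimizers. The strictness assumption cannot be dropped (Corollary \ref{cor:unstable}).
\end{enumerate}
The weights in the example are tuned to the step sizes. The arc is short, and its points are not global minimizers. We make no claim about generic weights, or about accelerated or warm-started solvers such as the one in \cite{BLUV13b}.

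The idea of the construction is as follows. Near an arc of minimizers, the error of the solver has a component that shifts the iterate along the arc and a transverse component that oscillates with $m$. We choose one weight so that the two decay at the same rate $\rho^m$. An outer step with $M_k=m$ then lands at a point with excess energy close to $\rho^m\Delta_m(x)$, where $x$ is the position along the arc and $\Delta_m$ is periodic in $m$. The step also changes $x$ by an amount of order $\rho^m$. If this change lowers $\Delta_m$ enough, the stopping condition accepts the same index $m$ on the order of $\rho^{-m}$ times in a row, and $x$ moves by a distance that does not shrink with $m$. We arrange that, at every $x$, this happens for one of two residue classes of $m$, and that the algorithm can skip neither class.

\section{Notation and Properties of the Solver}

We begin with an identity that holds on every graph and gives Theorem \ref{thm:upper}. We then introduce the five-vertex graphs and solve the inner iteration on their arc of minimizers. From now on $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive constants.

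\subsection{Upper Bounds on an Arbitrary Graph}

Iterating the primal update in \eqref{cp} gives
\begin{equation}\label{identity}
u^m-f=\tau\sum_{j=1}^m(1+\tau E)^{j-m-1}\,(Ev-K^Tp^j).
\end{equation}
Let $S$ be a nonempty subset of $\{f>0\}$ with $\mathcal C(S)\le E$. Then $|S|\le n/2$ and $v=1$ on $S$, while $|\langle K^Tp^j,\ones_S\rangle|\le\mathrm{Cut}(S)$. Hence $\langle Ev-K^Tp^j,\ones_S\rangle\ge|S|(E-\mathcal C(S))\ge0$ for every $j$. Keeping only the term $j=m$ in \eqref{identity}, we find
\begin{equation}\label{steplower}
\|u^m-f\|\ge\frac{\tau}{1+\tau E}\,(E-\mathcal C(S))\qquad(m\ge1).
\end{equation}
The same bound holds for $S\subset\{f<0\}$, by pairing with $-\ones_S$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The energies decrease strictly to a limit $E_\infty\ge\min\mathcal C>0$. Set $\delta_k=E(f^k)-E_\infty$. By \eqref{identity} the $h^k$ are bounded, so \eqref{stopA} yields
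\begin{equation}\label{descent}
\delta_k-\delta_{k+1}\ge c\|h^k-f^k\|^2 .
\end{equation}
We now use the usual thresholding argument \cite{HB10}. By the coarea formula, $E(f^k)$ is a weighted average of the values of $\mathcal C$ on the nonempty sets $\{f^k>t\}$ and $\{f^k<-t\}$ with $t>0$. One of these sets $S$ therefore has $\mathcal C(S)\le E(f^k)$. As $\mathcal C$ takes finitely many values, $\mathcal C(S)\le E_\infty$ once $k$ is large. Thus \eqref{steplower} and \eqref{descent} give $\delta_k-\delta_{k+1}\ge c\delta_k^2$. It follows that $1/\delta_{k+1}\ge1/\delta_k+c$, and so $\delta_k=O(1/k)$.

The median is Lipschitz, so $\|f^{k+1}-f^k\|\le C\|h^k-f^k\|$. By \eqref{descent} and Cauchy--Schwarz,
\[
\sum_{k\le j<2k}\|f^{j+1}-f^j\|\le C\sqrt{k\delta_k}\le C .
\]
Summing over dyadic blocks proves the second bound.
\end{proof}

\subsection{Notation}

For the rest of the paper $n=5$. We will arrange that $\|K\|=\tau_0$, so that $\tau=1$ and $\sigma=\sigma_0/\tau_0$. For a small $\lambda>0$ define $\rho$, $W$, $\omega\in(0,\pi/2)$ and $\zeta$ by
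\begin{equation}\label{params}
\rho=\frac1{1+\lambda},\qquad 2\sigma W^2=1-\rho,\qquad 2\cos\omega=\lambda+2\rho,\qquad \zeta=\rho e^{i\omega}.
\end{equation}
Since $2-2\cos\omega=\lambda(1-\lambda)/(1+\lambda)$, the angle $\omega$ increases with $\lambda\in(0,1/3)$, and $\omega\sim\sqrt\lambda$ as $\lambda\to0$. Also $W\sim\sqrt{\lambda/2\sigma}$. All sufficiently small $\lambda$ therefore satisfy
\begin{equation}\label{small}
\lambda<\tfrac13,\qquad W\ge6\lambda,\qquad 5W^2<\tau_0^2,\qquad 30\lambda\le\sin\omega ,
\end{equation}
which we assume from now on. Given $\eta_1,\dots,\eta_4\in(0,\lambda/100]$ with $\eta_1+\eta_4=2\eta_3$, we set
\begin{equation}\label{weights}
\begin{gathered}
w_{12}=W,\qquad w_{45}=W',\qquad w_{14}=w_{15}=\lambda-\eta_2-\eta_3,\\
w_{13}=\eta_1,\qquad w_{24}=w_{25}=\eta_2,\qquad w_{34}=w_{35}=\eta_3,\qquad w_{23}=\eta_4 .
\end{gathered}
\end{equation}
For $W'=W$ we would have $\|K\|^2\le5W^2<\tau_0^2$. We may therefore choose $W'>W$ with $\|K\|=\tau_0$, and then
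\begin{equation}\label{kappaprime}
1-\rho<\kappa':=2\sigma W'^2\le\sigma\|K\|^2\le1 .
\end{equation}

We call the eight edges other than $12$ and $45$ the \emph{cross edges}. Sums over $e$ always run over the cross edges. For $u\in\R^5$ put
\[
a(u)=\frac{u_1+u_2}2-u_3,\qquad b(u)=u_3-\frac{u_4+u_5}2,\qquad y(u)=u_1-u_2,\qquad z(u)=u_4-u_5,
\]
and let $\Pi$ be the orthogonal projection onto $\{y=z=0\}$. For an edge $ij$ with $i<j$, let $\n_{ij}=\ones_{\{i\}}-\ones_{\{j\}}$. Fix $v=(1,1,0,-1,-1)$ and put $\Gamma=\sum_e y(\n_e)w_e$. The weights \eqref{weights} satisfy
\begin{equation}\label{balance}
\sum_e w_e\n_e=\lambda v+\frac\Gamma2\n_{12},\qquad |\Gamma|\le\sum_e|y(\n_e)|\,w_e=2\lambda .
\end{equation}

We say that $u$ is \emph{ordered} if $\min(u_1,u_2)>u_3>\max(u_4,u_5)$. For such $u$ we have $B(u)=\langle v,u\rangle$, and \eqref{balance} gives
\begin{equation}\label{excess}
\delta(u):=E(u)-\lambda=\frac{\ell(y(u))+W'|z(u)|}{\langle v,u\rangle},\qquad \ell(y):=W|y|+\frac\Gamma2y .
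\end{equation}
Note that $\frac56W|y|\le\ell(y)\le\frac76W|y|$. If $f\in\Sn$ is ordered, then $v$ is the only subgradient of $\|\cdot\|_1$ at $f$ with mean zero. For ordered $u$ we also define $x(u)=\log(a(u)/b(u))$, which is unchanged by centering and normalization. By \eqref{excess}, the points
\[
f_x:=(a_x,a_x,0,-b_x,-b_x)\in\Sn,\qquad a_x/b_x=e^x,\qquad 2(a_x^2+b_x^2)=1,
\]
with $a_x,b_x>0$ form an arc of local minimizers with energy $\lambda$. The triple $(x,y,z)$ gives smooth coordinates on $\Sn$ near this arc. We only use $|x|\le1/10$, where $a_x,b_x\ge0.47$.

Finally, write $y^m=y(u^m)$, $z^m=z(u^m)$ and $G^m=\sum_e y(\n_e)w_ep_e^m$. The primal update gives
\begin{equation}\label{yprimal}
(1+E)(y^{m+1}-y^0)=y^m-y^0-2Wp_{12}^{m+1}-G^{m+1}.
\end{equation}
Suppose that $\clip$ does not act on the edge $12$ at step $m+1$, so that $p_{12}^{m+1}-p_{12}^m=\sigma W(2y^m-y^{m-1})$, where $y^{-1}:=y^0$. Taking differences in \eqref{yprimal} then yields
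\begin{equation}\label{recurrence}
(1+E)y^{m+1}-(2+E-2\kappa)y^m+(1-\kappa)y^{m-1}=-(G^{m+1}-G^m),\qquad\kappa:=2\sigma W^2=1-\rho .
\end{equation}
For $E$ near $\lambda$, the characteristic roots of \eqref{recurrence} are $\zeta_E$ and its conjugate, where
\begin{equation}\label{roots}
\zeta_E=\sqrt{\frac{\rho}{1+E}}\;e^{i\omega_E},\qquad\cos\omega_E=\frac{E+2\rho}{2\sqrt{\rho(1+E)}} .
\end{equation}
In particular $\zeta_\lambda=\zeta$ has modulus $\rho$, which is the reason for our choice of $W$. The logarithmic derivative of $\cos\omega_E$ is $(E+2\rho)^{-1}-(2+2E)^{-1}>0$. Hence
\[
\omega':=\frac{d\omega_E}{dE}\Big|_{E=\lambda}<0 .
\]

\subsection{Properties of the Solver on the Arc}

Take $f=f_x$ with $|x|\le1/10$, so that $E=\lambda$. For a cross edge $e$ define
\[
J_e(x)=\langle\n_e,f_x\rangle,\qquad q_e^m=\sigma w_e\sum_{l=0}^{m-1}\langle\n_e,\bar u^l\rangle,\qquad d_e^m=1-p_e^m .
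\]

\begin{lemma}[Monotone Saturation]\label{lem:arc}
For all $m\ge0$ we have $|p_{12}^m|\le1/2$ and $p_{45}^m=z^m=0$. On every cross edge, $\langle\n_e,u^m\rangle\ge1/4$ and $\langle\n_e,\bar u^m\rangle\ge1/4$. Consequently $d_e^m=(1-q_e^m)_+$, which vanishes for $m\ge4/(\sigma w_e)$. Moreover
\begin{equation}\label{explicit}
\Pi(u^m-f)=\sum_{j=1}^m\rho^{m-j+1}\sum_ew_ed_e^j\,\Pi\n_e,\qquad
y^m=-\frac1{\sin\omega}\,\im\sum_{j=1}^m\zeta^{m-j+1}(G^j-G^{j-1}).
\end{equation}
\end{lemma}

\begin{proof}
We study the iteration with $\clip$ removed on the edges $12$ and $45$. The bounds on $p_{12}$ and $p_{45}$ will show that it coincides with \eqref{cp}. The symmetry between the vertices $4$ and $5$ gives $p_{45}^m=z^m=0$, so $W'$ plays no role. The first formula in \eqref{explicit} follows from \eqref{identity} and \eqref{balance}. The second is the solution of \eqref{recurrence} with $y^0=y^{-1}=0$.

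Assume that $\langle\n_e,\bar u^l\rangle\ge1/4$ for all cross edges and all $l<m$. Then each $p_e^j$ is nondecreasing in $j\le m$ and lies in $[0,1]$. Hence $\sum_{j\le m}|G^j-G^{j-1}|\le2\lambda$. This gives $|y^j|\le2\lambda/\sin\omega\le1/15$ for $j\le m$, and $|y(\bar u^m)|\le1/5$.

The vectors $\sum_ew_ed_e^j\Pi\n_e$ have nonnegative entries in positions $1,2$ and nonpositive entries in positions $4,5$. Their third entry is at most $2\eta_3$ in absolute value. Both $\Pi(u^m-f)$ and $\Pi(\bar u^m-f)$ are nonnegative combinations of these vectors, the latter because $2\rho>1$. Also $|u_3^m|\le2\eta_3/\lambda\le1/50$ and $|\bar u_3^m|\le3/50$. Thus $\langle\n_e,u^m\rangle$ and $\langle\n_e,\bar u^m\rangle$ are at least $0.47-0.1-0.06>1/4$. This closes the induction.

Finally, \eqref{yprimal} gives $2Wp_{12}^m=-G^m-(y^m/\rho-y^{m-1})$. Since $|\sin(j+1)\omega-\sin j\omega|\le\omega\le\frac\pi2\sin\omega$, formula \eqref{explicit} shows that $|y^m/\rho-y^{m-1}|\le\pi\lambda$. Therefore $|p_{12}^m|\le(2+\pi)\lambda/(2W)\le1/2$.
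\end{proof}

The next lemma locates the time at which a cross edge saturates, uniformly in the small weights.

\begin{lemma}\label{lem:remainder}
Write $q_e^m=\sigma w_e\,(mJ_e(x)+R_e^m(x))$. There is a constant $C_0$, depending only on $\sigma$ and $\lambda$, that bounds both $|R_e^m|$ and the Lipschitz constant of $R_e^m$ on $|x|\le1/10$.
\end{lemma}

\begin{proof}
By \eqref{explicit} we can write
\begin{equation}\label{kernel}
\bar u^l-f=\sum_{j=0}^l\sum_e w_ed_e^j\,{\bf c}_e^{l,j},\qquad\|{\bf c}_e^{l,j}\|\le C\rho^{l-j},
\end{equation}
where the vectors ${\bf c}_e^{l,j}$ do not depend on $x$ or on the $\eta_i$. We have $R_e^m=\sum_{l<m}\langle\n_e,\bar u^l-f\rangle$ and $\sum_{j\ge0} w_ed_e^j\le w_e+4/\sigma$. This bounds $|R_e^m|$.

Let $\Lambda_m=\max_e\mathrm{Lip}(R_e^m)$. Then $\mathrm{Lip}(d_e^j)\le\sigma w_e(Cj+\Lambda_j)$, and $d_e^j$ vanishes identically for $j\ge4/(\sigma w_e)$. Hence \eqref{kernel} gives
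\[
\Lambda_m\le C\sum_{j<m}\mu_j\,(j+\Lambda_j),\qquad \mu_j:=\sum_{e\,:\;j<4/(\sigma w_e)}w_e^2 .
\]
Both $\sum_j\mu_j$ and $\sum_jj\mu_j$ are bounded in terms of $\sigma$ and $\lambda$. The discrete Gronwall inequality finishes the proof.
\end{proof}

For $s\in\{\rho,\zeta\}$ define the finite sum $D_e(s)=w_e\sum_{j\ge1}s^{-j}d_e^j$. Once all cross edges have saturated, \eqref{explicit} becomes
\begin{equation}\label{tail}
\Pi(u^m-f_x)=\rho^m\beta(x),\qquad y^m=\im(Z(x)\zeta^m),
\end{equation}
where, after a summation by parts in the second formula,
\begin{equation}\label{betaZ}
\beta(x)=\rho\sum_eD_e(\rho)\,\Pi\n_e,\qquad
Z(x)=-\frac1{\sin\omega}\Big(\Gamma+(1-\zeta)\sum_ey(\n_e)D_e(\zeta)\Big).
\end{equation}
Two functions built from $\beta$ and $Z$ will govern the outer loop:
\begin{equation}\label{profiles}
\Delta_m(x):=\frac{\ell\big(\im(Z(x)e^{im\omega})\big)}{2(a_x+b_x)},\qquad
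V(x,t):=\frac{a(\beta(x))}{a_x}-\frac{b(\beta(x))}{b_x}+\frac t\lambda\Big(\frac1{a_x}-\frac1{b_x}\Big).
\end{equation}
To leading order, $\rho^m\Delta_m(x)$ is the excess energy of $u^m$. The quantity $V(x,t)$ is the derivative of the function $x(\cdot)$ at $f_x$ in the direction $\beta(x)+tv/\lambda$.

\section{A Choice of Weights That Forces Motion along the Arc}

We first fix $\lambda$, and with it the frequency $\omega$. We then choose the small weights.

\subsection*{The Frequency}

Let $\phi_m(\lambda)$ be the value of $p_{14}^m$ when all $\eta_i=0$, $f=(\frac12,\frac12,0,-\frac12,-\frac12)$, and $\clip$ is removed from \eqref{cp}. In the variables $u$ and $w_{ij}p_{ij}$, this iteration involves only $\lambda$, $\rho$, $\sigma\lambda^2$ and $\sigma W^2=(1-\rho)/2$. Hence $\phi_m(\lambda)=\sigma\lambda\sum_{l<m}\langle\n_{14},\bar u^l\rangle$ is a rational function of $\lambda$ that vanishes at $0$. In particular, it equals $1$ at finitely many points.

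We can therefore pick a small $\lambda_*$ at which $\omega/\pi$ is irrational and no $\phi_m$ equals $1$. Let $\lambda\to\lambda_*$ through values for which $\omega/\pi$ is a dyadic rational. The denominators tend to infinity. We thus obtain a value of $\lambda$, fixed from now on, that satisfies \eqref{small} and the following:
\begin{enumerate}
\item[(a)] $\omega$ is an odd multiple of $\gamma:=\pi/Q$, where $Q\ge8$ is a power of two;
\item[(b)] $|\sin j\omega|\ge12\gamma$ for all $j\ge1$ with $\rho^{-j}<50$;
\item[(c)] $|\omega'|\cot3\gamma\ge1$;
\item[(d)] $\phi_m(\lambda)\ne1$ for all $m\le5/(\sigma\lambda)$.
\end{enumerate}
By (a), $\Delta_m$ has period $2Q$ in $m$, and $m\omega$ runs through all multiples of $\gamma$ modulo $2\pi$. We say that $m$ has \emph{type $\pm$} if $m\omega\equiv\pm\gamma\pmod{2\pi}$. For such $m$ we write $\Delta_\pm=\Delta_m$, and we set
\[
V_\pm(x)=V(x,\Delta_\pm(x)),\qquad s_\pm(x)=\beta(x)+\Delta_\pm(x)\,v/\lambda .
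\]

\subsection*{The Small Weights}

\begin{lemma}[Choice of Weights]\label{lem:weights}
There exist weights of the form \eqref{weights} and a nondegenerate compact interval $I\subset(0,1/10)$ with the following properties, where $\overline\Delta:=\max\{\Delta_m(x):m\in\Z,\ x\in I\}$.
\begin{enumerate}
\item[(P1)] For $x\in I$, no $q_e^m$ equals $1$. In particular, $\beta$ and $Z$ are smooth on $I$.
\item[(P2)] For $x\in I$, we have $Z(x)\ne0$ and $|\arg Z(x)+3\gamma/2|<\gamma/4$.
\item[(P3)] For $0\le t\le4\overline\Delta$, the function $V(\cdot,t)$ is positive at the left endpoint of $I$ and negative at the right endpoint.
\item[(P4)] For each $x\in I$, at least one choice of sign satisfies $-\Delta_\pm'(x)V_\pm(x)>\|s_\pm(x)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We index the edges $13,24,34,23$ by $i=1,2,3,4$, so that edge $i$ has weight $\eta_i$. Then $J_1=J_4=a_x$, $J_2=a_x+b_x$ and $J_3=b_x$. The edges $25$ and $35$ behave exactly as $24$ and $34$ do. Fix real numbers $t_1,\dots,t_4$, to be specified in Step 3, and let $T\to\infty$ through multiples of $2Q$. We will make edge $i$ saturate at a time close to $T+t_i$.

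\medskip\noindent\emph{Step 1: prescribing the saturation times.}
For $R\in[-C_0,C_0]^4$ and $|x|\le1/10$ set
\[
\eta_i(x,R)=\frac{1-t_i/T}{\sigma(TJ_i(x)+R_i)} .
\]
For large $T$, the function $\eta_1+\eta_4-2\eta_3$ is strictly decreasing in $x$. We have $1/a_x=2-x+O(x^2)$ and $1/b_x=2+x+O(x^2)$. For bounded $Tx$ it follows that
\[
\sigma T^2(\eta_1+\eta_4-2\eta_3)=-4\Big(Tx-t_3+\frac{t_1+t_4}2+R_1+R_4-2R_3\Big)+o(1).
\]
There is thus a unique zero $x(R)$, and it depends continuously on $R$. The weights $\eta_i(x(R),R)$ are admissible in \eqref{weights} for large $T$. Compute the remainders $R_i^T(x(R))$ of Lemma \ref{lem:remainder} for these weights. This defines a continuous map from $[-C_0,C_0]^4$ to itself. A Brouwer fixed point provides weights and a point $x_*$ with
\begin{equation}\label{tuned}
q_i^T(x_*)=1-\frac{t_i}T,\qquad\sigma T\eta_i\to\frac1{J_i(0)},\qquad\Big|Tx_*-t_3+\frac{t_1+t_4}2\Big|\le4C_0+1 .
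\end{equation}

\medskip\noindent\emph{Step 2: the limit $T\to\infty$.}
Write $x=x_*+\xi/T$, and let $I$ correspond to $|\xi|\le\xi_0$ for a fixed $\xi_0\in(0,1/2]$. Put $t_i(\xi)=t_i-\xi J_i'(0)/J_i(0)$, that is,
\[
t_1(\xi)=t_1-\xi/2,\qquad t_2(\xi)=t_2,\qquad t_3(\xi)=t_3+\xi/2,\qquad t_4(\xi)=t_4-\xi/2 .
\]
We assume that no $t_i(\xi)$ is an integer for $|\xi|\le\xi_0$. Step 3 will ensure this.

The edges $14$ and $15$ saturate within a bounded number of steps, and the other cross edges have weight $O(1/T)$. By \eqref{kernel}, $\|\bar u^l-f\|=O(1/T)$ for $l\ge T/2$. Together with Lemma \ref{lem:remainder}, this gives $R_i^{T+j}(x)-R_i^T(x_*)\to0$ for each fixed $j\in\Z$. By \eqref{tuned},
\begin{equation}\label{qlimit}
T\big(1-q_i^{T+j}(x)\big)=t_i-\sigma T\eta_i\Big[jJ_i(x)+T\big(J_i(x)-J_i(x_*)\big)+R_i^{T+j}(x)-R_i^T(x_*)\Big]\longrightarrow t_i(\xi)-j
\end{equation}
uniformly in $\xi$. As $q_i^m$ increases with $m$, the two integers $j$ adjacent to $t_i(\xi)$ show that no $q_i^m$ equals $1$ on $I$ when $T$ is large.

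Suppose next that $q_{14}^m(x)=1$. Then $m\le5/(\sigma\lambda)$, and for large $T$ the operator $\clip$ has not acted on any edge up to step $m$. Hence $q_{14}^m(x)=\phi_m(\lambda)+o(1)$, which contradicts (d). The same holds for the edge $15$. Thus no argument of $\clip$ equals $\pm1$ for $x\in I$. This proves (P1).

By Lemma \ref{lem:remainder}, the $\xi$-derivative of the left side of \eqref{qlimit} is $-\sigma\eta_i\big((T+j)J_i'(x)+O(1)\big)$, which tends to $t_i'(\xi)$. Therefore $Td_i^{T+j}\to(t_i(\xi)-j)_+$ in $C^1[-\xi_0,\xi_0]$. The same two formulas bound the $C^1$ norm of $Td_i^{T+j}$ by $C(1+|j|)$ for all $j>-T$. Moreover $d_i^{T+j}=0$ for $j\ge C$. We may thus pass to the limit in the sums $D_i(s)$. Since $\zeta^{-T}=\rho^{-T}$, we find with $N:=\rho^{-T}/(\sigma T^2)$ that
\[
\frac{D_i(s)}N\longrightarrow\frac{F_s(t_i(\xi))}{J_i(0)}\quad\text{in }C^1,\qquad\text{where}\quad F_s(t):=\sum_{j\in\Z}s^{-j}(t-j)_+ .
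\]
The terms $\Gamma$, $D_{14}$ and $D_{15}$ are bounded in $C^1$, while $N\to\infty$. The pair $(a(\n_e),b(\n_e))$ equals $(\frac32,-1)$ for $e=13,23$, it equals $(-1,\frac32)$ for $e=34,35$, and it equals $(\frac12,\frac12)$ for the other cross edges. Since $a_x,b_x\to1/2$, formulas \eqref{betaZ} and \eqref{profiles} give
\begin{align}
Z/N&\longrightarrow\frac{2(1-\zeta)}{\sin\omega}\Big[F_\zeta(t_2)-F_\zeta(t_1-\xi/2)+F_\zeta(t_4-\xi/2)\Big]&&\text{in }C^1,\label{Zlimit}\\
V(x,t)/N&\longrightarrow10\rho\,\Big[F_\rho(t_1-\xi/2)-2F_\rho(t_3+\xi/2)+F_\rho(t_4-\xi/2)\Big]&&\text{uniformly}.\label{Vlimit}
\end{align}
The second limit is also uniform in $0\le t\le4\overline\Delta$, because $\overline\Delta=O(N)$ and $1/a_x-1/b_x\to0$.

\medskip\noindent\emph{Step 3: the choice of the $t_i$.}
The function $F_s$ is continuous and affine between consecutive integers. It satisfies
\[
F_s(t+1)=s^{-1}F_s(t),\qquad F_s(0)=\frac{s}{(1-s)^2},\qquad F_s'=\frac1{1-s}\ \text{ on }(0,1).
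\]
In particular, $F_\rho$ is an increasing bijection from $\R$ to $(0,\infty)$. The equation $F_\rho(t_1)=2F_\rho(t_3)$ defines $t_3$ as a strictly increasing function of $t_1$. We choose a solution with $t_1\in(0,1)$ and $t_3\notin\Z$.

As $t\to\infty$, the modulus of $F_\zeta(t)$ tends to infinity and a continuous branch of its argument tends to $-\infty$. We can therefore choose $t_2\notin\Z$ so that
\[
Z_0:=\frac{2(1-\zeta)}{\sin\omega}\big[F_\zeta(t_2)-F_\zeta(t_1)\big]
\]
lies in the open sector described in (P2). Take $\xi_0$ so small that, for $|\xi|\le\xi_0$, we have $t_1(\xi)\in(0,1)$, $t_3(\xi)\notin\Z$, and $Z_0+\xi/\sin\omega$ remains in this sector. Finally, let $t_4\in\Z+\frac12$ be negative.

The terms in \eqref{Zlimit} and \eqref{Vlimit} that contain $t_4$ tend to zero in $C^1$ as $t_4\to-\infty$. Without these terms, the limit in \eqref{Zlimit} is $Z_0+\xi/\sin\omega$, and the limit in \eqref{Vlimit} is strictly decreasing in $\xi$ and vanishes at $\xi=0$. Hence (P2) and (P3) hold whenever $|t_4|$ is large and $T$ is then taken large enough.

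It remains to prove (P4). By (P2), the argument of $Ze^{i\gamma}$ lies in $(-\frac34\gamma,-\frac14\gamma)$ and that of $Ze^{-i\gamma}$ lies in $(-\frac{11}4\gamma,-\frac94\gamma)$. Thus
\[
\Delta_\pm=-\frac{W-\Gamma/2}{2(a_x+b_x)}\,\im(Ze^{\pm i\gamma}).
\]
The $\xi$-derivative of $\im\big((Z_0+\xi/\sin\omega)e^{\pm i\gamma}\big)$ is $\pm\sin\gamma/\sin\omega$. Using $d/dx=T\,d/d\xi$, we obtain on $I$
\[
-\Delta_+'\ge cTN,\qquad\Delta_-'\ge cTN,\qquad\Delta_--\Delta_+\ge cN,\qquad\|s_\pm\|\le CN .
\]
Here $c$ and $C$ do not depend on $t_4$, provided that $|t_4|$ is large and $T$ is large in terms of $t_4$. By \eqref{tuned} we also have $Tx\ge|t_4|/2-C>0$ on $I$, with a constant of the same kind. Since $1/b_x-1/a_x=(e^x-1)/a_x\ge x$,
\[
V_+-V_-=\frac{\Delta_--\Delta_+}\lambda\Big(\frac1{b_x}-\frac1{a_x}\Big)\ge cNx .
\]
At each $x\in I$, one of $V_+$ and $-V_-$ is therefore at least $cNx/2$. For the corresponding sign,
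\[
-\Delta_\pm'V_\pm\ge\tfrac12c^2N^2\,Tx\ge\tfrac12c^2N^2\,(|t_4|/2-C).
\]
This exceeds $C^2N^2$ when $|t_4|$ is large. We fix such a $t_4$, and then a sufficiently large $T$.
\end{proof}

The graph and the interval $I$ are now fixed, and all later constants may depend on them. We record two consequences of (P2). For $x\in I$ let $\psi_m=\arg Z(x)+m\omega$. Every $\psi_m$ is at distance at least $\gamma/4$ from $\gamma\Z$, so $|\sin\psi_m|\ge\gamma/5$. The first consequence is that $\Delta_m$ is bounded away from zero on $I$, uniformly in $m$. The second is that
\begin{equation}\label{record}
\rho^{m'}\Delta_{m'}(x)\ge2\rho^m\Delta_m(x)\qquad\text{if $m$ has type $\pm$, $m'<m$ and $x\in I$.}
\end{equation}
To see this, put $j=m-m'$. Since $|\sin\psi_m|\le3\gamma$, the bounds on $\ell$ give
\[
\frac{\rho^{m'}\Delta_{m'}}{\rho^m\Delta_m}\ge\frac57\cdot\frac{\rho^{-j}|\sin\psi_{m'}|}{3\gamma}.
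\]
If $\rho^{-j}\ge50$, then $\rho^{-j}|\sin\psi_{m'}|\ge10\gamma$. Otherwise (b) gives $|\sin\psi_{m'}|\ge12\gamma-3\gamma=9\gamma$. In both cases the ratio exceeds $2$.

\section{Nonconvergence of the Outer Iteration}

We now leave the arc. We extend \eqref{tail} to nearby points, use it to describe one outer step, and then follow long sequences of steps with the same inner index.

\subsection{Properties of a Single Step}

In the next lemma, $v$ is fixed and $E$ is treated as a parameter of \eqref{cp} that is independent of $f$.

\begin{lemma}[Linear Regime]\label{lem:linear}
There exist an integer $m_1$, a neighborhood of $\{(f_x,\lambda):x\in I\}$ in $\R^5\times\R$, and smooth extensions $\beta(f,E)$ and $Z(f,E)$ of $\beta(x)$ and $Z(x)$ to this neighborhood, with the following properties. Every $u^m$ is ordered and has $B(u^m)\ge1/2$. For $m\ge m_1$,
\begin{equation}\label{normal}
\Pi(u^m-f)=\Big(1-\frac\lambda E\Big)v+\frac{\beta(f,E)}{(1+E)^m},\qquad y^m=\im\big(Z(f,E)\zeta_E^m\big),\qquad|z^m|\le C\rho^m|z(f)| .
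\end{equation}
For $E=E(f)$, the solution of \eqref{rof} is $\Pi f+(1-\lambda/E)v$.
\end{lemma}

\begin{proof}
Take $m_1>4/(\sigma\min_ew_e)$. By (P1) and Lemma \ref{lem:arc}, no argument of $\clip$ equals $\pm1$ on the arc. In a neighborhood of the arc, the first $m_1$ iterates are therefore smooth in $(f,E)$, and $p_e^{m_1}=1$ on all cross edges.

Continue from step $m_1$ with $p_e$ frozen at $1$ on the cross edges and with $\clip$ removed on $12$ and $45$. By \eqref{balance},
\[
(1+E)\,\Pi(u^{m+1}-f)=\Pi(u^m-f)+(E-\lambda)v,
\]
and $y^m$ solves the homogeneous form of \eqref{recurrence}. This gives the first two formulas in \eqref{normal}, with smooth coefficients. The sequence $z^m$ solves the same recurrence with $\kappa'$ in place of $\kappa$. At $E=\lambda$ its characteristic polynomial is
\[
\chi(X)=X^2-(1+\rho-2\rho\kappa')X+\rho(1-\kappa').
\]
By \eqref{kappaprime} we have $\chi(\rho)=\rho\kappa'(2\rho-1)>0$, $\chi(-\rho)\ge\rho>0$ and $0\le\chi(0)<\rho^2$. Both roots therefore have modulus less than $\rho$, and this persists for $E$ near $\lambda$. By symmetry, $z^{m_1-1}$ and $z^{m_1}$ vanish when $z(f)=0$, so they are $O(|z(f)|)$. This gives the third formula.

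These formulas show that the modified iterates $u^m$ are continuous in $(f,E)$, uniformly in $m$. By \eqref{yprimal} and its analogue for $z$, so are $p_{12}^m$ and $p_{45}^m$. On the arc they obey the bounds of Lemma \ref{lem:arc}. After shrinking the neighborhood, we therefore have $|p_{12}^m|,|p_{45}^m|<1$ and $\langle\n_e,u^m\rangle,\langle\n_e,\bar u^m\rangle\ge1/8$ for all $m$. The modified iteration thus coincides with \eqref{cp}, and $B(u^m)\ge1/2$. Finally, $(u^m,p^m)$ converges to a fixed point of \eqref{cp}, and such a point satisfies the optimality conditions of \eqref{rof}.
\end{proof}

Fix $\theta\in(0,1)$. For a small $\delta_*>0$ define
\[
\U:=\{f\in\Sn:\ f\text{ is ordered},\ x(f)\in I,\ 0<\delta(f)<\delta_*\}.
\]
This set has nonempty interior in $\Sn$. Let $f\in\U$, and write $x=x(f)$, $\delta=\delta(f)$ and $E=\lambda+\delta$. By \eqref{excess} we have $\|f-f_x\|\le C\delta$, so Lemma \ref{lem:linear} applies when $\delta_*$ is small. Put $\En_m(f)=\delta(u^m)\ge0$. As every $u^m$ is ordered, the conditions \eqref{stopA} and \eqref{stopB} coincide and read
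\begin{equation}\label{test}
\delta-\En_m(f)>\frac{\theta E}{B(u^m)}\|u^m-f\|^2 .
\end{equation}
The factor $\theta E/B(u^m)$ lies between a positive constant and $1$.

Both $|\zeta_E|$ and $1/(1+E)$ are at most $\rho$. Hence $\zeta_E^m-\zeta^m$ and $(1+E)^{-m}-\rho^m$ are $O(m\rho^m\delta)$. For $m\ge m_1$, formulas \eqref{normal} and \eqref{excess} now give $\|u^m-f\|\le C(\delta+\rho^m)$ and
\begin{equation}\label{expansions}
\begin{aligned}
\Pi(u^m-f)&=\rho^m\beta(x)+\delta v/\lambda+O(m\rho^m\delta+\delta^2),\\
y^m&=\rho^m\big(\im(Z(x)e^{im\omega})+O(m\delta)\big),\\
\En_m(f)&=\rho^m\big(\Delta_m(x)+O(m\delta+\rho^m)\big).
\end{aligned}
\end{equation}

\begin{lemma}[Invariance]\label{lem:step}
If $\delta_*$ is small enough, then for every $f\in\U$ the inner loop stops at a finite index $M$, and the next iterate $f^+$ lies in $\U$. Moreover $c\rho^M\le\delta\le4\overline\Delta\rho^M$ and
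\begin{equation}\label{onestep}
\delta(f^+)=\rho^M\big(\Delta_M(x)+O(M\rho^M)\big),\qquad x(f^+)-x=\rho^M\big(V(x,\delta\rho^{-M})+O(M\rho^M)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $m^*$ be the least integer with $2\overline\Delta\rho^{m^*}\le\delta$, so that $m^*=O(\log(1/\delta))$. At this index, the left side of \eqref{test} is at least $\delta/2-o(\delta)$ by \eqref{expansions}, and the right side is $O(\delta^2)$. Hence $M\le m^*$, and $\delta<2\overline\Delta\rho^{m^*-1}\le4\overline\Delta\rho^M$.

On the arc, $d_{13}^1>0$, and so \eqref{explicit} shows that $u_1^m+u_2^m>2a_x$ for every $m\ge1$. By compactness of $I$, for each fixed $m\ge 1$ the right side of \eqref{test} is bounded away from zero near the arc. The left side is at most $\delta$. Thus $M\to\infty$ uniformly as $\delta\to0$, and \eqref{expansions} applies with $m=M$. Since $M\delta\to0$, it gives $\delta>\En_M(f)\ge c\rho^M$. In particular $0<\delta(f^+)<\delta$. Inserting $\delta=O(\rho^M)$ in \eqref{expansions} proves \eqref{onestep}.

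It remains to show that $x(f^+)\in I$. The increment of $x$ tends to zero with $\delta_*$. By (P3) and \eqref{onestep}, it points into $I$ whenever $x$ lies in a fixed small neighborhood of an endpoint.
\end{proof}

\subsection{Repeated Steps with the Same Inner Index}

Fix $f^0\in\U$. The run is infinite and stays in $\U$. Write $x_k$, $y_k$, $z_k$ and $\delta_k$ for the values of $x$, $y$, $z$ and $\delta$ at $f^k$. The set $S=\{1,2\}$ has $\mathcal C(S)=\lambda$, so \eqref{steplower} and \eqref{descent} force $\delta_k\to0$. By Lemma \ref{lem:step},
\begin{equation}\label{basic}
\delta_k\asymp\rho^{M_k},\qquad M_k\to\infty,\qquad|x_{k+1}-x_k|\le C\delta_k .
\end{equation}
For an integer $L$, let $k(L)$ be the first $k$ with $M_k\ge L$. Then $k(L)\to\infty$ as $L\to\infty$.

\begin{lemma}[Persistent Oscillation]\label{lem:osc}
There is a number $r>0$, independent of $f^0$, such that for all sufficiently large $L$ the set $\{x_k:k(L)\le k\le k(L+2Q)\}$ has diameter at least $r$.
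\end{lemma}

\begin{proof}
By (P4) and compactness, there are $r,\nu>0$ with the following property. On any subset of $I$ with diameter less than $r$, one fixed sign satisfies
\begin{equation}\label{margin}
-\Delta_\pm'V_\pm\ge\|s_\pm\|^2+\nu .
\end{equation}
Suppose that the set in the statement has diameter less than $r$. Take the corresponding sign, and choose $m\in[L,L+2Q)$ of that type. Put $k_0=k(m)$. We show by induction that $M_k=m$ for all $k\ge k_0$, which contradicts $M_k\to\infty$. Below, $o(1)$ refers to $L\to\infty$ and is uniform in $k\ge k_0$.

\medskip\noindent\emph{The index $m$ is not skipped.}
Since $M_{k_0}\ge m$, we have $\delta_{k_0}=O(\rho^m)$. Hence $\En_m(f^{k_0})=\rho^m(\Delta_m(x_{k_0})+o(1))$. On the other hand $M_{k_0-1}<m$, so \eqref{onestep} and \eqref{record} give $\delta_{k_0}\ge(2-o(1))\rho^m\Delta_m(x_{k_0})$. At the index $m$, the left side of \eqref{test} is thus at least $c\rho^m$, and the right side is $O(\rho^{2m})$. It follows that
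\begin{equation}\label{entry}
M_{k_0}=m\qquad\text{and}\qquad\delta_{k_0}-\delta_{k_0+1}\ge c\rho^m .
\end{equation}

\medskip\noindent\emph{The index does not decrease.}
Let $k>k_0$, and assume that $M_j=m$ for $k_0\le j<k$. Then $k(L)\le k\le k(L+2Q)$, so \eqref{margin} holds at $x_k$. Also $\delta_k=\rho^m(\Delta_m(x_k)+o(1))$. If $M_k<m$, then \eqref{onestep} and \eqref{record} would give $\delta_{k+1}\ge(2-o(1))\delta_k$. This is impossible, so $M_k\ge m$.

\medskip\noindent\emph{The index does not increase.}
As $\delta_k=\En_m(f^{k-1})$, by \eqref{test} it suffices to show that
\begin{equation}\label{goal}
\En_m(f^{k-1})-\En_m(f^k)>\|u^m-f^k\|^2,
\end{equation}
where $u^m$ is computed from $f^k$. The errors in \eqref{expansions} are too large for this comparison, so we differentiate \eqref{normal} instead. Regard $(x,y,z)$ as the coordinates of $f$, put $E=\lambda+\delta$ with $\delta$ an independent variable, and define
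\[
\Psi(x,y,z,\delta)=\rho^{-m}\,\frac{\ell(y^m)}{\langle v,u^m\rangle}\qquad\text{for }x\in I,\quad|y|,|z|\le C\rho^m,\quad0\le\delta\le C\rho^m .
\]
On this convex set, $(\zeta_E/\zeta)^m=1+o(1)$ and $\psi_m\in(-\frac{11}4\gamma,-\frac14\gamma)$ modulo $2\pi$. Thus $y^m<0$ and $\Psi$ is smooth. By \eqref{roots}, the logarithmic derivative of $\zeta_E$ at $E=\lambda$ is $-\rho/2+i\omega'$. Differentiating \eqref{normal} gives
\begin{equation}\label{derivs}
\partial_x\Psi=\Delta_\pm'(x)+o(1),\qquad\partial_y\Psi,\ \partial_z\Psi=O(1),\qquad\frac{\partial_\delta\Psi}m=\Delta_\pm(x)\Big(-\frac\rho2+\omega'\cot\psi_m\Big)+o(1).
\end{equation}
Both $\omega'$ and $\cot\psi_m$ are negative, and their product is at least $1$ by (c). Hence $cm\le\partial_\delta\Psi\le Cm$. Moreover, by \eqref{excess} and \eqref{normal},
\begin{equation}\label{EPsi}
\En_m(f^j)=\rho^m\big(\Psi(x_j,y_j,z_j,\delta_j)+O(|z_j|)\big)\qquad\text{for }j=k-1,\,k .
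\end{equation}

Suppose first that $k=k_0+1$. The coordinates of $f^{k-1}$ and $f^k$ differ by $O(\rho^m)$, while $\delta_{k-1}-\delta_k\ge c\rho^m$ by \eqref{entry}. By \eqref{derivs} and \eqref{EPsi}, the left side of \eqref{goal} is at least $(cm-C)\rho^{2m}$. The right side is $O(\rho^{2m})$, so \eqref{goal} holds for large $L$.

Suppose next that $k\ge k_0+2$. Both $f^{k-1}$ and $f^k$ were then produced with the index $m$, and each normalization factor is $1+O(\rho^m)$. For $j=k-1,k$, formulas \eqref{normal} and \eqref{expansions} give
\[
y_j=\rho^m\im\big(Z(x_{j-1})e^{im\omega}\big)+O(m\rho^{2m}),\qquad z_j=O(\rho^{2m}),\qquad\delta_j=\rho^m\Delta_\pm(x_{j-1})+O(m\rho^{2m}).
\]
Since $x_{k-1}-x_{k-2}=O(\rho^m)$, the values of $y$, $z$ and $\delta$ at $f^{k-1}$ and $f^k$ differ by $O(m\rho^{2m})$. By \eqref{onestep} we also have $x_k-x_{k-1}=\rho^m(V_\pm(x_k)+o(1))$. Therefore
\[
\En_m(f^{k-1})-\En_m(f^k)=\rho^{2m}\big(-\Delta_\pm'(x_k)V_\pm(x_k)+o(1)\big).
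\]
In the same way, $y(u^m)-y_k$ and $z(u^m)-z_k$ are $O(m\rho^{2m})$. The first line of \eqref{expansions} then gives
\[
\|u^m-f^k\|^2=\rho^{2m}\big(\|s_\pm(x_k)\|^2+o(1)\big).
\]
Now \eqref{goal} follows from \eqref{margin}, and the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the graph of Lemma \ref{lem:weights}, which does not depend on $\theta$, and take $f^0$ in the interior of $\U$.

(i) We have $\|f^k-f_{x_k}\|\le C\delta_k\to0$ and $x_{k+1}-x_k\to0$. The set of accumulation points is therefore
\[
\{f_x:\ \liminf x_k\le x\le\limsup x_k\}.
\]
By Lemma \ref{lem:osc}, this range of $x$ has length at least $r$. By \eqref{excess}, each $f_x$ is a local minimizer with energy $\lambda$.

(ii) For $k\ge k(L)$ we have $|x_{k+1}-x_k|\le C\delta_k\le C\delta_{k(L)}\le C\rho^L$. Lemma \ref{lem:osc} then forces $k(L+2Q)\ge c\rho^{-L}$ for all large $L$. Taking $L=M_k-2Q$ and using \eqref{basic}, we obtain
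\[
k\ge k(M_k)\ge c\rho^{-M_k}\ge c/\delta_k
\]
for all large $k$. Together with Theorem \ref{thm:upper}, this gives $\delta_k\asymp1/k$, and hence $M_k\asymp\log k$. By time $k$ the run has completed at least $M_k/(2Q)-C$ of the blocks in Lemma \ref{lem:osc}, with no step in common. Each block contributes at least $cr$ to the length of the path. The length is thus at least $c\log k$, and Theorem \ref{thm:upper} gives the upper bound.

(iii) By Lemma \ref{lem:linear}, the exact step from $f^0$ is ordered and has $y=z=0$. After centering and normalization it is a point $f_x$ with $x$ within $O(\delta_*)$ of $I$. The same lemma shows that the exact step fixes this point. The bound on $E(u^m)-\lambda$ follows from \eqref{excess} and \eqref{normal}, since $|\zeta_E|\le\rho$.
\end{proof}

Every $f_x$ with $x\in I$ lies in the closure of $\U$, and the number $r$ in Lemma \ref{lem:osc} does not depend on the initial point. This gives our last claim.

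\begin{corollary}[Instability at Non-Strict Local Minima]\label{cor:unstable}
For the graph and step sizes of Theorem \ref{thm:main}, there exist a local minimizer $f^\infty\in\Sn$ and an $\epsilon>0$ with the following property. For every $\theta\in(0,1)$ and either stopping condition, every neighborhood of $f^\infty$ contains an $f^0\in\Sn$ whose iterates under Algorithm \ref{algo} satisfy $\|f^k-f^\infty\|>\epsilon$ infinitely often.
\end{corollary}

\end{document}
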